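# Adam Needs Taming: Divergence on Coercive Polynomials and the Rigidity of Euclidean Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam and normalized steepest descent rescale their gradients, and this is often taken to protect them from superlinear growth. We show that it does not, even with exact gradients.

Fix a compact set of parameters $(\beta_1,\beta_2)\in[0,1)\times(0,1)$ and an exponent $\bar p<1$. We construct a single coercive polynomial in four variables, with a unique critical point, on which Adam escapes to infinity from an open set of initial points. This happens for every slowly varying, nonincreasing step-size schedule that decays no faster than $t^{-\bar p}$. The open set depends on the parameters and the schedule.

The cause is geometric. In dimension at least four, consider a class of norms that includes the $\ell_a$ and Schatten norms with $1<a<\infty$, and spectral norms on matrices of size at least $2\times3$. Within this class, momentum-free normalized steepest descent with square-summable steps is stable on all dissipative polynomials if and only if the norm is Euclidean. The divergence persists with momentum, so it covers Muon with exact orthogonalization.

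Finally, position-dependent taming restores convergence for coercive objectives whose Hessian grows at most exponentially, under suitable power schedules. This holds for exact gradients (with $\beta_1^2<\beta_2$ for Adam), and almost surely for minibatch-type noise when the momentum parameters tend to one at a prescribed rate.

## 1 Introduction

**Background.** Training a model amounts to solving

$$\min_{x\in\mathbb R^d} f(x), \tag{Opt}$$

where $f$ is typically non-convex and $\nabla f$ grows faster than linearly. On such landscapes, an unmodified gradient step can overshoot by more at every iteration. Practical methods therefore limit the length of their steps, in one of two ways.

The first divides the update by a quantity computed from the *gradients*. Clipping [17], Adam [12] and Muon [8] do this. The second divides it by a function of the *position*, a form of the *taming* used in the numerical analysis of stochastic differential equations [6]. Apidopoulos, Lytras & Mertikopoulos [1] proved almost sure convergence of stochastic gradient descent tamed in this way, and asked whether the technique can be combined with Adam.

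One might expect that Adam has no need for it. With the usual parameters, its steps are already bounded by a constant times the learning rate.

**The role of smoothness and related work.** Existing theory supports this expectation under the condition

$$\|\nabla^2 f(x)\|\le L_0+L_1|\nabla f(x)| \tag{$L_0L_1$}$$

of Zhang et al. [24]. Guarantees under conditions of this type are known for sign methods [4], Adam [14] and methods built on general norms [18].

Polynomial losses, however, need not satisfy $(L_0L_1)$. Along the valley $xy=1$, the function $(xy-1)^2+x^2+y^2$ has a Hessian of order $x^2$ and a gradient of order $x$ as $x\to\infty$. For general coercive definable losses, stability of Adam-type methods is known when the steps are sufficiently small and the momentum parameters are tied to them [22].

The known divergence results rely on one of two ingredients. Most use a skewed sampling of the gradients [19, 21, 25]. Others use exact gradients, but assemble the objective from infinitely many pieces fitted to one step-size schedule [16, 20]. Neither kind determines what happens with exact gradients on a fixed polynomial. Appendix A discusses further related work.

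**Our contributions.** This leaves the following question:

*Does normalizing the gradient suffice for stability on polynomial landscapes, or is taming needed as well?*

1. Adam is not stable. One polynomial makes it diverge for a whole compact range of momentum parameters and for all learning-rate scales, under constant and slowly varying polynomial schedules (Theorem 1).
2. For normalized steepest descent, the same failure occurs in every non-Euclidean norm of a broad class, in dimension at least four. Without momentum, stability characterizes the Euclidean norms in this class (Theorem 2).
3. Taming restores convergence for both methods, under the growth and parameter conditions of Theorem 3. Without taming, the critical decay exponent of the step-size on polynomials of degree $k$ is $1-\Theta(1/k)$ (Corollary 1).

## 2 Problem setup and preliminaries

We write $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

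**2.1. Assumptions on the objective.** Our reference condition is the gradient coercivity, or dissipativity, assumed in [1]:

$$\liminf_{|x|\to\infty}\ \langle\nabla f(x),x\rangle/|x|^2>0. \tag{GC}$$

Our polynomial counterexamples have the more special form

$$f(x)=\tfrac12|x|^2+Q(x), \tag{1}$$

where $Q$ is a nonnegative homogeneous polynomial of degree at least four.

**2.2. The oracle and the methods.** At time $t=1,2,\dots$, the optimizer receives $\hat g_t=\nabla f(x_t)+Z_t$. Gradients are *exact* if $Z_t=0$. Starting from $m_0=v_0=0$, it computes coordinatewise

$$m_t=\beta_1m_{t-1}+(1-\beta_1)\hat g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\hat g_t^2,$$

together with the corrected moments $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$. It then sets $x_{t+1}=x_t-\gamma_tu_t$, where

$$u_t=\hat m_t\big/\big(\sqrt{\hat v_t}+\epsilon\big) \tag{Adam}$$

with $\epsilon\ge0$ and $0/0=0$, or

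$$u_t\in\arg\max\nolimits_{\|u\|\le1}\langle\hat m_t,u\rangle. \tag{NSD}$$

The second rule is normalized steepest descent in a norm $\|\cdot\|$. For the spectral norm, it is Muon with exact orthogonalization.

**Definition 1.** A norm is *admissible* in either of the following cases.

(a) Its dual norm is strictly convex, is $C^1$ away from the origin, and is $C^\infty$ on an open cone of full measure.

(b) It is the spectral norm on $d_1\times d_2$ matrices, with $2\le d_1\le d_2$ and $d_2\ge3$.

Case (a) includes the $\ell_a$ and Schatten norms with $1<a<\infty$. A norm is *Euclidean* if it comes from an inner product.

**Definition 2.** A schedule is *$(\bar p,\kappa)$-regular* if $(1-\kappa)\gamma_t\le\gamma_{t+1}\le\gamma_t$ for all $t$, and $\inf_t t^{\bar p}\gamma_t>0$.

Examples are $\gamma_t=\gamma/(t+t_0)^p$ with $\gamma>0$, $0\le p\le\bar p<1$ and $t_0\ge1/\kappa$.

**2.3. Discussion of the assumptions.** Functions of the form (1) meet most of the usual criteria for an easy problem. Euler's identity gives

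$$\langle\nabla f(x),x\rangle\ge2f(x)\ge|x|^2.$$

Hence (GC) holds and the origin is the only critical point. Moreover, $f$ is star-convex and satisfies the Polyak–Łojasiewicz inequality $|\nabla f|^2\ge2f$.

## 3 Divergence of Adam

**3.1. A first example.** The mechanism is easiest to see on a nonsmooth function. For $\mu>0$, let

$$f_\mu(x)=3\max_i x_i-\sum_i x_i+\mu\Big|\sum_i x_i\Big|,\qquad x\in\mathbb R^3.$$

This function is convex, Lipschitz and coercive. At a kink, let the oracle return the gradient of any active affine piece.

**Proposition 1.** *Let $0\le\beta_1\le\beta_2<1$ and $\epsilon\ge0$. If $\mu$ is small enough, (Adam) on $f_\mu$ satisfies $|x_t|\to\infty$ from every initial point, for every nonincreasing schedule with $\sum_t\gamma_t=\infty$.*

The function has a valley along $(1,1,1)$. Its walls produce the gradients $(2,-1,-1)$ and their permutations, all orthogonal to the valley. Adam's rescaling destroys this orthogonality. Bouncing between the walls then moves the iterates up the valley at a speed proportional to $\gamma_t$.

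On a smooth function, one expects the bouncing to stop once the steps are small. At infinity this can fail, because a polynomial valley may stiffen faster than the steps shrink.

**3.2. Analysis and results.** Our main theorem shows that it does fail.

**Theorem 1.** *Fix $\bar p\in[0,1)$ and a compact set $\mathcal K\subset[0,1)\times(0,1)$. There exist $\kappa,c>0$ and a polynomial $f$ on $\mathbb R^4$ of the form (1), of degree at most $C_{\mathcal K}/(1-\bar p)$, with the following property.*

*For all $(\beta_1,\beta_2)\in\mathcal K$, all $\epsilon\ge0$ and every $(\bar p,\kappa)$-regular schedule, there is a nonempty open set of initial points from which (Adam) with exact gradients satisfies*

$$|x_t|\ge c\sum_{j<t}\gamma_j\quad\text{for all }t. \tag{2}$$

*If instead $\sup_t\mathbb E|Z_t|^2\le\sigma^2$, then for every $\varepsilon>0$ there is a nonempty open set of initial points from which (2) holds with probability at least $1-\varepsilon$.*

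*Remark 1.* The polynomial is chosen before the parameters, and the initial points after them. When $\beta_1^2<\beta_2$, the directions $u_t$ are bounded, so (2) is the fastest possible escape up to a constant. For $\bar p>1/2$, the theorem includes Robbins–Monro schedules.

The proof is in Appendices B and C, and has three steps.

First, we find a periodic sequence of gradients, all orthogonal to a vector $\mathbf e$, whose net effect is to move the optimizer along $\mathbf e$.

Second, we realize this sequence as an attracting cycle in the cross-section of a valley. Such a cycle works only when the valley's width matches the step-size.

Third, we remove that restriction by making the width a coordinate. The cycle pushes this coordinate down when the valley is too wide and up when it is too narrow. The width therefore tracks $\gamma_t$, and one polynomial serves all regular schedules.

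## 4 Euclidean rigidity

The construction applies well beyond Adam. For steepest descent, the periodic sequence it requires exists as soon as the norm is not Euclidean.

**Theorem 2.** *Let $\|\cdot\|$ be an admissible norm on $\mathbb R^d$, with $d\ge4$.*

*(a) If the norm is not Euclidean, then for every $\beta_1\in[0,1)$ and $\bar p\in[0,1)$, the conclusions of Theorem 1 hold for (NSD). The polynomial is defined on $\mathbb R^d$, has the form (1), and has degree at most $C/(1-\bar p)$, where $C$ depends only on the norm and $\beta_1$.*

*(b) If the norm is Euclidean, then (NSD) with $\beta_1=0$, exact gradients and $\sum_t\gamma_t^2<\infty$ is bounded on every $C^1$ function satisfying (GC).*

*In particular, momentum-free (NSD) with exact gradients is bounded for all polynomials satisfying (GC), all initial points and all square-summable schedules if and only if the norm is Euclidean.*

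Part (b) is the standard estimate on $\|x_t\|^2$. Part (a) rests on a classical characterization of ellipsoids [7, 9]: in dimension at least three, a norm is Euclidean if every hyperplane through the origin is the range of a projection of norm one. We apply it twice, once to obtain motion along the valley and once to control its width. The proof is in Appendix D.

## 5 Taming analysis

We now add the taming factor of [1] to either method:

$$x_{t+1}=x_t-\frac{\gamma_t}{1+\lambda_tr(x_t)}\,u_t. \tag{T}$$

**Assumption 1.** The function $f$ is $C^2$ and coercive. The scale function satisfies $r\ge1$, $\log r$ is Lipschitz, and $\|\nabla^2f\|\le Cr^2$.

For a coercive polynomial of degree $k$, one may take $r=(1+|x|)^{k/2-1}$. An exponential scale covers every coercive $C^2$ function whose Hessian grows at most exponentially, including those satisfying $(L_0L_1)$.

**Theorem 3.** *Let Assumption 1 hold, and let $\gamma_t\asymp t^{-p}$ and $\lambda_t\asymp t^{-q}$ with $0\le q<p\le1$. Run (T) with the direction (Adam), or with (NSD) for any norm. Suppose that one of the following holds.*

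*(a) Gradients are exact, $p-q>1/2$, $\beta_1\in[0,1)$ and, for Adam, $\beta_1^2<\beta_2<1$.*

*(b) The noise is a martingale difference sequence with $|Z_t|\le Cr(x_t)$, we have $p-q>3/4$, and the corrected moments are replaced by*

$$\hat m_t=(1-b_t)\hat m_{t-1}+b_t\hat g_t,\qquad \hat v_t=(1-b_t)\hat v_{t-1}+b_t\hat g_t^2,\qquad b_t=t^{-1/2}.$$

*Then, from every initial point and with probability 1, $x_t$ is bounded, $f(x_t)$ converges, and $\nabla f(x_t)\to0$.*

The noise bound in (b) holds for minibatches of polynomial losses when $r$ has high enough degree. Some change to the momentum parameters is needed there, since with fixed parameters skewed noise already prevents convergence [19].

The proof, given in Appendix E, also shows how fast the steps must decay if taming is omitted.

**Corollary 1.** *Consider untamed (Adam) on $\mathbb R^4$ with $\beta_1^2<\beta_2<1$, or untamed (NSD) as in Theorem 2(a). Use exact gradients and $\gamma_t=\gamma/(t+t_0)^p$. There is a constant $C$, depending only on the method, such that:*

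- *if $1-1/k<p\le1$, then $x_t$ is bounded and $\nabla f(x_t)\to0$ for every coercive polynomial of degree at most $k$;*
- *if $0\le p\le1-C/k$ and $t_0$ is large, then $|x_t|\to\infty$ from an open set of initial points for some such polynomial.*

Thus $p=1$ is the only exponent in $[0,1]$ that is safe for all degrees. With taming, every $p\in(1/2,1]$ is.

## 6 Concluding remarks

A bound on the step length does not make an optimizer stable. Outside Euclidean geometry, oscillation across a stiff valley can produce a first-order drift along it. Taming removes the oscillation by shrinking the step as the valley stiffens.

Our polynomials are non-convex, and we have not estimated the constant in their degree. The divergence results do not cover polyhedral norms on polynomials, Newton–Schulz orthogonalization, or decoupled weight decay. We also leave open whether the tamed methods avoid strict saddle points.

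## A Further related work

Boundedness of Adam has been proved under Lipschitz gradients with momentum parameters tending to one [2], and for a class of strongly convex problems [5]. With exact gradients and constant steps, Adam can have bounded limit cycles [3].

The closest divergence result is Toint's [20]. It is one-dimensional, uses a fixed step-size, and interpolates the objective along the entire trajectory. We know of no earlier example of exact-gradient Adam escaping to infinity on a coercive polynomial.

Several of our ingredients come from earlier work:

- Adam's bias under skewed gradient sequences is due to Reddi et al. [19]. Here the landscape generates the skew.
- Sign descent can fail to converge on nonsmooth convex functions [10].
- Adam's failure to preserve zero-sum gradients has been linked to embedding drift in language models [15].
- Refuting convergence by interpolating a cycle follows work on the heavy-ball method [11, 13].
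- The summation inequality in the proof of Proposition 1 is of Zames–Falb type [23].

## B Auxiliary lemmas and results

We treat both methods together. For Adam, let $\Phi(m,v)=m/\sqrt v$ on $\{v>0\}$. For (NSD), let $\Phi(m)$ be the gradient of the dual norm on the open cone $\mathcal O$ where that norm is smooth, and drop $v$ and $\beta_2$ throughout. In both cases $\Phi$ is smooth, and $\Phi(\Lambda m,\Lambda^2v)=\Phi(m,v)$ for $\Lambda>0$.

Given orthonormal vectors $\mathbf e,\mathbf c$, set

$$E=\mathbf e^\perp,\qquad E_0=\{\mathbf e,\mathbf c\}^\perp,\qquad\mathcal A=\mathbf c+E_0.$$

Let $\pi$ be the orthogonal projection onto $E$. We decompose vectors as $u=u^s\mathbf e+u^w\mathbf c+u^z$ with $u^z\in E_0$, and use the same superscripts for the components of linear maps.

### B.1. Periodic gradient sequences

A *word* is an $n$-periodic sequence $g_k\in\mathcal A$. It determines unique periodic moments $(m_k,v_k)$, which we require to lie in the domain of $\Phi$. Any periodic sequence of momenta in $\mathcal A$ is produced by the gradients

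$$g_k=\frac{m_k-\beta_1m_{k-1}}{1-\beta_1}\in\mathcal A.$$

Put $u_k=\Phi(m_k,v_k)$ and $\Delta=\sum_{k=1}^nu_k$. Let $B_k\colon E_0\to E$ be the derivative of $\pi\Delta$ with respect to $g_k$. The map $B_k^z$ is symmetric, because it is the compression to $E_0$ of a diagonal matrix (Adam) or of a combination of Hessians (NSD).

An *atom* is a 2-periodic word, with momenta $m^\pm$ and velocity $\bar u=\Delta/2$. It is *constant* if $m^+=m^-$.

**Definition B.1.** A *ratchet* is a cyclically ordered finite list of atoms $a_j$, with $a_1$ constant, and weights $\omega_j>0$, such that:

- **(R1)** The vector $\sum_j\omega_j\bar u(a_j)$ is a negative multiple of $\mathbf e$.
- **(R2)** The map $(a_j)_j\mapsto\pi\sum_j\omega_j\bar u(a_j)\in E$ is a submersion at the given atoms.
- **(R3)** The list splits into at least three groups of consecutive atoms, with two properties. For any two adjacent groups, some $\ell\in E_0$ satisfies $\langle\ell,\Phi(m,v)\rangle>0$ for all their momenta $m$ and all $v>0$. In the closed polygon with edges $-2\omega_j\bar u(a_j)^z$, non-adjacent groups trace disjoint arcs.

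Condition (R3) implies that $\bar u(a_j)^z\ne0$ for all $j$.

**Lemma B.1.** *If a ratchet exists, there are a word, points $\zeta_k\in E_0$ with $\zeta_{k+1}=\zeta_k-u_k^z$, symmetric maps $H_k$ of $E_0$, and $\rho>0$ such that:*

*(a) $\pi\Delta=0$ and $\Delta^s<0$.*

*(b) The points $\zeta_1,\dots,\zeta_n$ are $3\rho$-separated.*

*(c) With $M=\sum_kB_kH_k$ and $\chi=\sum_kB_kH_k\zeta_k$, we have $\langle y,M^zy\rangle>0$ for $y\ne0$, and*

$$\chi^w-M^w(M^z)^{-1}\chi^z<0.$$

*(d) If the word is fed to the optimizer from $m_0=v_0=0$, the corrected moments stay in the domain of $\Phi$, and the directions $u_t'=\Phi(\hat m_t,\hat v_t)$ satisfy $\sum_{t\ge1}|u_t'-u_t|\le\rho/4$.*

*Proof.* Split $a_1$ into two copies of half the weight, and keep the first copy fixed below. Condition (R2) still holds in the remaining atoms.

For a large integer $L$, form a word whose $j$-th block repeats the momenta of $a_j$ exactly $n_j=\lfloor\omega_jL\rfloor$ times. Its gradients agree with those of $a_j$ except at the first index of the block.

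The moments stay in a compact subset of the domain of $\Phi$ that does not depend on $L$. For Adam, this holds because $\beta_2>0$ and any four consecutive gradients contain a full period of some atom. The moments forget the past geometrically. Hence, in block $j$, the quantities $u_k$ and $B_k$ are bounded, and they differ from the corresponding quantities $u_j^\pm$ and $B_j^\pm$ of the atom by an error exponentially small in the distance to the ends of the block.

*Part (a).* As a function of the atoms, $\Delta/(2L)$ converges locally in $C^1$ to $\sum_j\omega_j\bar u(a_j)$. By (R1) and (R2), an $o(1)$ change of the atoms gives $\pi\Delta=0$, while $\Delta^s$ remains negative.

*Part (b).* Start the points $\zeta_k$ at the origin. After division by $L$, they converge uniformly to the polygon of (R3). Points in non-adjacent groups are thus at distance at least $cL$. Along two adjacent groups, $\langle\ell,\zeta_k\rangle$ decreases by at least $c$ at every step. This proves (b), with $\rho$ independent of $L$.

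*Part (c).* Write $S_j^\pm=(B_j^\pm)^z$. Let $\tau_k$ run linearly from $-1$ to $1$ through each block. In block $j$, set

$$H_k=S_j^\pm+\tau_kG_j^\pm,$$

with the sign given by the parity of $k$, and with symmetric maps $G_j^\pm$ to be chosen. If $\bar\zeta_j$ is the midpoint of the $j$-th edge of the polygon, Riemann sums give

$$\frac ML\to\sum_{j,\pm}\omega_jB_j^\pm S_j^\pm,\qquad \frac{\chi}{L^2}\to\sum_{j,\pm}\omega_jB_j^\pm\Big(S_j^\pm\bar\zeta_j-\frac{\omega_j}{3}\,G_j^\pm\,\bar u(a_j)^z\Big).$$

By (R2), the ranges of the $B_j^\pm$ span $E$. The ranges of the $S_j^\pm$ therefore span $E_0$, and the limit $\sum\omega_j(S_j^\pm)^2$ of $M^z/L$ is positive definite.

Since $\bar u(a_j)^z\ne0$, the vectors $G_j^\pm\bar u(a_j)^z$ can be chosen freely in $E_0$. We choose them so that $\chi/L^2\to-\mathbf c$. Then $\chi^w-M^w(M^z)^{-1}\chi^z=L^2(-1+o(1))$.

*Part (d).* Reindex the word to start in the middle of the first block, where the gradient is a constant $g$. For $t\le n_1$, the corrected moments are exactly $(g,g^2)$, and the periodic moments are within $O(e^{-cL})$ of these values. For $t>n_1$, the corrected and periodic moments differ by $O(e^{-ct})$. The sum in (d) therefore tends to zero as $L\to\infty$. ∎

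### B.2. An attracting cycle

Given $F\colon E_0\to\mathbb R$ and $\theta>0$, define a map $T_\theta$ on states $(\zeta,m,v,\varrho_1,\varrho_2)$ as follows. It updates the moments with the gradient $\mathbf c+\nabla F(\zeta)$, multiplies each $\varrho_i$ by $\beta_i$, and sets

$$u=\Phi\Big(\frac m{1-\varrho_1},\frac v{1-\varrho_2}\Big),\qquad\zeta\leftarrow\zeta-\theta u^z.$$

*Empty memory* means $(m,v,\varrho_1,\varrho_2)=(0,0,1,1)$.

**Definition B.2.** The function $F$ has a *trap* if there are an integer $n$, an interval $I=[1-2\iota,1+2\iota]\subset(0,\infty)$ with $\iota>0$, a closed ball $\mathcal B$ in some norm, and a point $\zeta_0$ such that:

- **(T1)** For $\theta\in I$, the map $T_\theta^n$ sends $\mathcal B$ into its interior, and its derivative has norm less than one on $\mathcal B$.
- **(T2)** Let $\Delta(\theta)$ be the sum of the $n$ directions along the cycle through its fixed point. Then $\Delta^s(\theta)<0$ on $I$, and $(\theta-1)\Delta^w(\theta)<0$ when $\iota\le|\theta-1|\le2\iota$.
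- **(T3)** The orbit of $T_1^n$ from $\zeta_0$ with empty memory enters the interior of $\mathcal B$.

All evaluations of $\Phi$ here must lie in its domain. These conditions persist under small changes of $(\beta_1,\beta_2)$ and under small $C^2$ changes of $F$ on the bounded set that the orbits visit.

**Lemma B.2.** *If a ratchet exists, some smooth, compactly supported $F$ has a trap.*

*Proof.* For small $\delta>0$, use Lemma B.1(b) to choose $F$ with

$$\mathbf c+\nabla F(\zeta)=g_k+\delta H_k(\zeta-\zeta_k)\quad\text{for }|\zeta-\zeta_k|\le\rho.$$

The word is then a cycle of $T_1$.

*Attraction.* At the start of a period, let $y$ and $\xi$ be the deviations from the cycle of $\zeta$ and of the remaining variables. For $\delta=0$, the period map is

$$(y,\xi)\mapsto(y+\Gamma(\xi),A\xi),$$

with $\Gamma$ smooth, $\Gamma(0)=0$ and $\|A\|<1$. This map preserves the eventual offset $\tilde y=y+\sum_{i\ge0}\Gamma(A^i\xi)$.

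For general $\delta$, the period map in the coordinates $(\tilde y,\xi)$ is therefore

$$(\tilde y,A\xi)+\delta R(\tilde y,\xi,\delta),$$

with $R$ smooth and $R(0,0,\delta)=0$.

When $\xi=0$, the $k$-th gradient is perturbed by $\delta H_k\tilde y$ to first order. The total first-order effect of this gradient on all later directions is given by $B_k$. Hence the first component of $R(\tilde y,0,0)$ is $-M^z\tilde y$. By Lemma B.1(c), there is $a<1$ such that, for $|\tilde y|\le\rho/2$ and small $\xi$ and $\delta$,

$$|\tilde y^+|\le(1-c\delta)|\tilde y|+C\delta|\xi|,\qquad|\xi^+|\le a|\xi|+C\delta|\tilde y|.$$

Fix a small $\eta>0$, and then take $\delta$ small. The set $\{|\tilde y|\le\rho/2,\ |\xi|\le\eta\}$ is invariant, and its orbits stay within distance $\rho$ of the points $\zeta_k$. On this set, the norm $|\tilde y|+\sqrt\delta\,|\xi|$ contracts by a fixed factor. The cycle therefore attracts the whole set, and its linearization has spectral radius less than one. This gives (T1) for a small ball and a small interval.

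By Lemma B.1(d), the orbit from $\zeta_1$ with empty memory reaches the interior of the invariant set in finite time when $\delta=0$. By continuity it also does so for small $\delta$. This gives (T3).

*Dependence on $\theta$.* The cycle depends smoothly on $\theta$. Let dots denote derivatives at $\theta=1$. Then

$$\dot\zeta_{k+1}=\dot\zeta_k-u_k^z-\dot u_k^z,\qquad\dot g_k=\delta H_k\dot\zeta_k.$$

With $y_1=\dot\zeta_1-\zeta_1$, this yields $\dot\zeta_k=\zeta_k+y_1+O(\delta(1+|y_1|))$. Consequently,

$$\pi\dot\Delta=\sum_kB_k\dot g_k=\delta\big[\chi+My_1+O(\delta(1+|y_1|))\big].$$

Every cycle has $\Delta^z=0$, so $y_1=-(M^z)^{-1}\chi^z+O(\delta)$. Lemma B.1(c) now gives $\dot\Delta^w<0$ for small $\delta$. Since $\Delta^w(1)=0$ and $\Delta^s(1)<0$, condition (T2) holds for small $\iota$. ∎

### B.3. From a trap to a polynomial

Approximate $F$ in $C^2$ on a large ball by a polynomial. Add a tiny positive multiple of $|\zeta|^D$, with $D$ even and larger than its degree, and then add a constant. We may thus assume that $F$ is a nonnegative polynomial of even degree $D$ with a trap.

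Write $x=s\mathbf e+w\mathbf c+z$, and define

$$f(x)=\frac12|x|^2+s^{2K}w^D\Big[\frac1D+hF\Big(\frac z{hw}\Big)\Big],\qquad K=1+\Big\lceil\frac D{2(1-\bar p)}\Big\rceil. \tag{3}$$

This is a polynomial of the form (1). Its degree is $2K+D\le C/(1-\bar p)$.

**Lemma B.3.** *If $h>0$ is small enough, the function (3) satisfies the conclusions of Theorem 1 for the given optimizer, with $\kappa=h^2$.*

*Proof.* Define

$$\theta_t=\frac{\gamma_t}{hw_t},\qquad\zeta_t=\frac{z_t}{hw_t},\qquad\Lambda_t=s_t^{2K}w_t^{D-1},$$

and the normalized state

$$\Sigma_t=\big(\zeta_t,\ m_{t-1}/\Lambda_t,\ v_{t-1}/\Lambda_t^2,\ \beta_1^{t-1},\ \beta_2^{t-1}\big).$$

We start in the open set where $|\theta_1-1|<h$, $|\zeta_1-\zeta_0|<h$ and $s_1>R$. The number $R$ is chosen last. We work on the event that $|Z_t|\le Rt$ for all $t$. By Markov's inequality, this event has probability at least $1-2\sigma^2/R^2$.

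We prove by induction that $\theta_t\in I$, that $\Sigma_t$ stays in a small compact neighborhood of the orbits in Definition B.2, and that

$$s_t\ge R/2+c\sum_{j<t}\gamma_j. \tag{4}$$

Constants in $O(\cdot)$ depend only on $F$ and the trap. Primed constants may also depend on $h$, $K$, $\epsilon$ and the schedule, but not on $R$.

*One step.* The induction hypothesis gives $w_t\asymp\gamma_t/h$ and $s_t\ge c't^{1-\bar p}$. Our choice of $K$ ensures that $(2K-2)(1-\bar p)\ge(D-1)\bar p+1$. Hence $\Lambda_t\ge c's_t^2\,t$, and

$$\frac{|x_t|+|Z_t|+\epsilon}{\Lambda_t}+\frac{K(w_t+\gamma_t)}{s_t}\le\frac{C'}R.$$

Choose $R$ so that the right side is at most $h$. Differentiating (3) then gives

$$\hat g_t/\Lambda_t=\mathbf c+\nabla F(\zeta_t)+O(h).$$

Moreover, $w_{t+1}=w_t(1-h\theta_tu_t^w)$, so $\Lambda_{t+1}/\Lambda_t=1+O(h)$. Using the scale invariance of $\Phi$ and the relation $\gamma_{t+1}/\gamma_t=1+O(h^2)$, we obtain

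$$\Sigma_{t+1}=T_{\theta_t}(\Sigma_t)+O(h),\qquad\log\theta_{t+1}=\log\theta_t+h\theta_tu_t^w+O(h^2). \tag{5}$$

*Tracking the cycle.* At the start of period $i$, let $d_i$ be the distance, in the norm of (T1), from $\Sigma_t$ to the fixed point of $T_{\theta_t}^n$. Fix a small $\eta>0$.

By (T3), (T1) and (5), there is $i_0$, independent of $h$, such that $d_{i_0}\le\eta$ for all small $h$. Up to that time, $\theta_t=1+O(i_0h)$. Afterwards, (T1) and (5) give $d_{i+1}\le a\,d_i+O(h)$ for some $a<1$. Thus $d_i\le\eta$ for as long as $\theta_t\in I$.

*Confining $\theta_t$.* Over one such period, $\log\theta_t$ changes by

$$h\big[\theta_t\Delta^w(\theta_t)+O(\eta+h)\big].$$

By (T2), this change points toward $1$ whenever $|\theta_t-1|\ge\iota$, provided $\eta$ and $h$ are small. Hence $|\theta_t-1|\le\iota+O(h)<2\iota$.

*Escape.* Over the same period, $s_t$ changes by

$$\gamma_t\big[-\Delta^s(\theta_t)+O(\eta+h)\big]\ge c\gamma_t.$$

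The first $i_0$ periods and the current incomplete period cost at most $C'$ in total. Taking $R\ge2C'$ proves (4), closes the induction, and gives (2). ∎

## C Divergence analysis of (Adam)

*Proof of Proposition 1.* The returned gradient is $g_t+O(\mu)$, where $g_t$ is a permutation of $(2,-1,-1)$. In this proof, let $m_t$ and $q_t$ be the uncorrected moving averages of $g_t$ with parameters $\beta_1$ and $\beta_2$. Set both to zero for $t\le0$.

Every coordinate of $g_t$ satisfies $g^2=g+2$. Hence

$$u_{t,i}=m_{t,i}\,\phi(q_{t,i})+O(\mu+\beta_2^t),\qquad\phi(q)=\frac1{\epsilon+\sqrt{2+q}}.$$

On $[-1,2]$, the function $\psi=\phi(0)-\phi$ is increasing and satisfies $q\psi(q)\ge cq^2$. Its primitive $\Psi$ with $\Psi(0)=0$ is convex and nonnegative.

Comparing the generating functions of the two averages gives

$$m_t=q_t+\sum_{j\ge1}a_j(q_t-q_{t-j}),\qquad a_j=\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\,\beta_1^{j-1}\ge0.$$

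By convexity, for all $i$, $j$ and $T$,

$$\sum_{t\le T}(q_{t,i}-q_{t-j,i})\psi(q_{t,i})\ge\sum_{t\le T}\big[\Psi(q_{t,i})-\Psi(q_{t-j,i})\big]\ge0.$$

Since $\sum_im_{t,i}=0$, it follows that

$$-\sum_{t\le T}\sum_iu_{t,i}\ge c\sum_{t\le T}|q_t|^2-C\mu T-C.$$

Also, $|q_t|+|q_{t-1}|\ge(1-\beta_2)\sqrt6$. For small $\mu$, the right side is therefore at least $cT-C$. Summation by parts against the nonincreasing sequence $\gamma_t$ yields

$$\sum_i(x_{T+1,i}-x_{1,i})\ge c\sum_{t\le T}\gamma_t-C\gamma_1\to\infty.\qquad∎$$

*Proof of Theorem 1.* In $\mathbb R^4$, let $\mathbf e,\mathbf c$ be an orthonormal basis of the span of $(1,1,1,1)$ and $(1,2,3,4)$.

*Sign patterns.* A nonzero vector of the plane $E_0$ has at most one zero coordinate. The coordinate hyperplanes thus cut $E_0$ into eight sectors. Let $\sigma_1,\dots,\sigma_8$ be their sign patterns in cyclic order.

We have $\sigma_{i+4}=-\sigma_i$. Consecutive patterns differ in exactly one coordinate, and every coordinate changes somewhere, so the patterns span $\mathbb R^4$. The vectors $\sigma_i^z$ are the successive outer normals of the octagon $\{y\in E_0:\|y\|_1\le1\}$.

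Choose $\bar m_i\in\mathcal A$ with sign pattern $\sigma_i$, by adding to $\mathbf c$ a large vector in the $i$-th sector. The constant atom $\bar m_i$ has velocity $\sigma_i$.

*Condition (R2).* For $\nu\in E_0$, consider the atom with $m^\pm=\bar m_i\pm\nu$. Its gradients and second moments are

$$g^\pm=\bar m_i\pm\frac{1+\beta_1}{1-\beta_1}\,\nu,\qquad v^\pm=\frac{(g^\pm)^2+\beta_2(g^\mp)^2}{1+\beta_2}>0.$$

Its velocity is real-analytic in $\nu$ on all of $E_0$. It equals $\sigma_i$ at $\nu=0$. It tends to zero as $\nu\to\infty$ along a ray inside a sector, because the two directions then become opposite.

Suppose that $y\in E$ is orthogonal to the derivative of this velocity for every $i$ and all small $\nu$. By analyticity, $\langle y,\bar u\rangle$ is constant in $\nu$. Hence $\langle y,\sigma_i\rangle=0$ for every $i$, and $y=0$.

Finitely many of these atoms therefore ensure (R2), and we may take both momenta of each to have the corresponding sign pattern $\sigma_i$.

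*Conditions (R1) and (R3).* With unit weights, the velocities of the eight constant atoms sum to zero. Insert each additional atom, with a tiny weight, after the constant atom of the same pattern. Since the $\sigma_i$ span $\mathbb R^4$, a small change of the eight unit weights achieves (R1).

Group the atoms by pattern. Two adjacent sectors share a boundary ray, generated by some $\ell\in E_0$. The vector $\Phi(m,v)$ has the sign pattern of $m$, so $\langle\ell,\Phi(m,v)\rangle>0$ on both groups. The polygon is close to the convex octagon with edges $-2\sigma_i^z$, so non-adjacent groups trace disjoint arcs. Thus (R3) holds, and we have a ratchet.

*Uniformity in the parameters.* By Lemma B.2, each pair in $\mathcal K$ has a smooth function with a trap. That trap persists on a compact neighborhood of the pair, and finitely many such neighborhoods cover $\mathcal K$.

Translate the corresponding compactly supported functions far apart in $E_0$, and add them. The sum has a trap for every pair in $\mathcal K$, and so does a single polynomial approximation of it. By compactness, the constants in Lemma B.3 can be chosen uniformly over $\mathcal K$. That lemma completes the proof. ∎

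## D Analysis of (NSD)

*Proof of Theorem 2(b).* Write $\|x\|^2=\langle x,Ax\rangle$. Wherever $\nabla f(x_t)\ne0$, we have $Au_t=\nabla f(x_t)/\|\nabla f(x_t)\|_*$. Outside a fixed ball, (GC) therefore gives

$$\|x_{t+1}\|^2\le\|x_t\|^2+\gamma_t^2.$$

Every step has norm at most $\gamma_t$. Summing from the last visit to that ball proves boundedness. ∎

*Proof of Theorem 2(a).* By Appendix B, it suffices to find a ratchet. Let $N$ be the dual norm and $J=\nabla N$. We will find $\mathbf e$, $\mathbf c$ and a set $\mathcal A_0\subset\mathcal A\cap\mathcal O$, on which $J^z\ne0$, such that:

- **(P1)** The origin is interior to the convex hull of $\pi J(\mathcal A_0)$ in $E$.
- **(P2)** The set $J(\mathcal A_0)$ spans $\mathbb R^d$.
- **(P3)** The ranges of the derivatives of $\pi J|_{\mathcal A}$ at points of $\mathcal A_0$ span $E$.

*Step 1: these properties give a ratchet.* Finitely many points $g_j\in\mathcal A_0$ already have all three properties. Use them as constant atoms.

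By (P1), there are strictly positive weights with $\sum_j\omega_j\pi J(g_j)=0$. By (P2), we may perturb the weights so that $\sum_j\omega_jJ(g_j)$ is a nonzero multiple of $\mathbf e$. Reversing $\mathbf e$ if necessary gives (R1). Property (P3) gives (R2).

Project the vectors $J(g_j)^z$ onto a plane in $E_0$ on which none of them vanishes, and order them by angle. The projections span the plane and have weighted sum zero. They are therefore the edges of a convex polygon with nonempty interior. Consecutive edge vectors lie in a common open half-plane, and non-consecutive edges are disjoint. This is (R3), with one atom in each group.

*Step 2: choosing $E$ in case (a) of Definition 1.* Suppose that $J(E\setminus0)$ does not span $\mathbb R^d$, and let $y\ne0$ be orthogonal to it. Then $y\notin E$, since $\langle J(y),y\rangle=N(y)>0$. Convexity gives $N(g+ty)\ge N(g)$ for all $g\in E$ and $t\in\mathbb R$. The projection onto $E$ along $y$ thus has norm one.

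By the characterization of ellipsoids quoted in Section 4, this cannot happen for every hyperplane. Hence $J(E_*\setminus0)$ spans $\mathbb R^d$ for some hyperplane $E_*$, and by continuity the same holds for all nearby hyperplanes.

We claim that $N$ is non-Euclidean on one of these. Suppose not. Let $\mathbf n$ be normal to $E_*$, and let $\ell$ be a nonzero linear form on $E_*$. For small $t$, the function

$$g\mapsto N^2\big(g+t\ell(g)\mathbf n\big)$$

is a quadratic form on $E_*$. So is its derivative at $t=0$, which is $\ell(g)\,\partial_{\mathbf n}N^2(g)$. This quadratic form vanishes on $\ker\ell$, so it is divisible by $\ell$. Hence $\partial_{\mathbf n}N^2$ is linear on $E_*$.

The tangential derivatives of $N^2$ are linear on $E_*$ too. Thus $\nabla N^2=2NJ$ is linear on $E_*$, and its values span at most $d-1$ dimensions. This is a contradiction.

The spanning property and the failure of the parallelogram law are both open conditions on the hyperplane. By Fubini's theorem, we can therefore choose $E$ with both properties and with $E\cap\mathcal O$ dense in $E$.

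*Step 3: choosing $\mathbf c$.* The gradient of $N|_E$ is $\pi J$. Suppose that, for a unit vector $\mathbf c\in E$, the origin is not interior to the convex hull of $\pi J(\mathcal A)$.

Then some $y\in E\setminus0$ satisfies $\langle y,J(g)\rangle\ge0$ for all $g\in E$ with $\langle g,\mathbf c\rangle>0$. Since $J$ is odd and continuous, $\langle y,J(g)\rangle=0$ on $E_0\setminus0$. As in Step 2, $E_0$ is then the range of a norm-one projection of $E$.

Because $\dim E\ge3$ and $N|_E$ is not Euclidean, this cannot happen for every $\mathbf c$. Fix a vector $\mathbf c$ for which it does not.

The function $N|_{\mathcal A}$ is strictly convex, so its gradient $J^z$ vanishes at no more than one point. Let $\mathcal A_0$ be $\mathcal A\cap\mathcal O$ with that point removed. Properties (P1) and (P2) follow from density, homogeneity and oddness.

If (P3) failed, then for some $y\in E\setminus0$ the derivative $\partial_yN$ would be constant on an open subset of $\mathcal A$. By homogeneity, it would be constant on an open cone of $E$. Then $N$ would be affine on a segment not collinear with the origin, contradicting strict convexity.

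*Step 4: the spectral norm.* Here $N$ is the nuclear norm, which is smooth at matrices of full rank. If $S\succ0$ and $OO^\top=I$, then $J(SO)=O$.

Put $O_0=[\,I\ \ 0\,]$. Choose orthonormal $\mathbf e$ and $\mathbf c$, each of the form $[\,S\ \ 0\,]$ with $S$ symmetric and traceless. For $O=O_0$, the linear map

$$S\mapsto\big(\langle SO,\mathbf e\rangle,\ \langle SO,\mathbf c\rangle\big)$$

from symmetric matrices to $\mathbb R^2$ is onto, and it vanishes at $S=I$.

Let $\mathcal U$ be a small connected neighborhood of $O_0$ in the manifold $O_0\,\mathrm{SO}(d_2)$. For $O\in\mathcal U$, we can choose $S_\pm(O)\succ0$ smoothly so that this map takes the values $(0,\pm\delta)$, for a fixed small $\delta>0$. The matrices $\pm S_\pm(O)O/\delta$ lie in $\mathcal A$, and $J$ maps them to $\pm O$. Let $\mathcal A_0$ be the set of these matrices. Since $O_0\in E_0\setminus0$, we have $J^z\ne0$ on $\mathcal A_0$.

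A linear form that is constant on $\mathcal U$ is constant on $O_0\,\mathrm{SO}(d_2)$, by analyticity. Averaging over the group shows that the constant is zero. Since $\mathrm{SO}(d_2)$ spans all $d_2\times d_2$ matrices when $d_2\ge3$, the form itself is zero.

This proves (P2). Applied along the smooth map $O\mapsto S_+(O)O/\delta$, it also proves (P3). Finally, (P1) follows from (P2) and the symmetry $J(\mathcal A_0)=-J(\mathcal A_0)$. ∎

## E Convergence analysis of (T)

*Proof of Theorem 3.* Put $r_t=r(x_t)$, $\eta_t=\gamma_t/(1+\lambda_tr_t)$ and $\alpha_t=t^{-(p-q)}$. Then

$$\eta_tr_t\le C\alpha_t. \tag{6}$$

The directions $u_t$ are uniformly bounded. This is immediate for (NSD). For Adam in case (a), the Cauchy–Schwarz inequality gives $m_t^2\le Cv_t$ coordinatewise, because $\beta_1^2<\beta_2$. In case (b), Jensen's inequality gives $\hat m_t^2\le\hat v_t$.

Thus $r$ changes by a factor of at most $e^{C\alpha_t}$ along the $t$-th step, and

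$$|\nabla f(x_{t+1})-\nabla f(x_t)|\le C\alpha_tr_t.$$

*The momentum error.* In case (a), the corrected momentum obeys the recursion displayed in (b), with $b_t=(1-\beta_1)/(1-\beta_1^t)\ge1-\beta_1$. In both cases, we may write $e_t=\hat m_t-\nabla f(x_t)=d_t+n_t$, where $d_1=0$, $n_1=Z_1$ and

$$d_t=(1-b_t)\big(d_{t-1}+\nabla f(x_{t-1})-\nabla f(x_t)\big),\qquad n_t=(1-b_t)n_{t-1}+b_tZ_t.$$

We have $\alpha_t=o(b_t)$, and $r_t$ is determined before $Z_t$ is drawn. Hence, for large $t$,

$$\frac{|d_t|}{r_t}\le\Big(1-\frac{b_t}2\Big)\frac{|d_{t-1}|}{r_{t-1}}+C\alpha_t,\qquad\mathbb E\frac{|n_t|^2}{r_t^2}\le\Big(1-\frac{b_t}2\Big)\mathbb E\frac{|n_{t-1}|^2}{r_{t-1}^2}+Cb_t^2.$$

Since $tb_t\to\infty$, induction gives $|d_t|/r_t=O(\alpha_t/b_t)$ and $\mathbb E[|n_t|/r_t]=O(\sqrt{b_t})$.

In case (a), $n_t=0$ and $\sum_t\alpha_t^2<\infty$. In case (b), both $\sum_t\alpha_t^2t^{1/2}$ and $\sum_t\alpha_tt^{-1/4}$ are finite. In either case,

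$$\sum_t\big(\alpha_t|e_t|/r_t+\alpha_t^2\big)<\infty\quad\text{almost surely}. \tag{7}$$

*Descent.* Taylor's formula and (6) give

$$f(x_{t+1})\le f(x_t)-\eta_t\langle\hat m_t,u_t\rangle+C\alpha_t|e_t|/r_t+C\alpha_t^2.$$

For both methods, $\langle\hat m_t,u_t\rangle\ge0$. By (7), $f(x_t)$ converges and $\sum_t\eta_t\langle\hat m_t,u_t\rangle<\infty$. By coercivity, $x_t$ is bounded.

On a bounded trajectory, the sampled gradients are bounded and $\eta_t\asymp\gamma_t$. Hence $\langle\hat m_t,u_t\rangle\ge c|\hat m_t|^2$ and $e_t$ is bounded. Together with (7), this gives

$$\sum_t\gamma_t|\nabla f(x_t)|^2<\infty.$$

Finally, $\sum_t\gamma_t=\infty$, and $|\nabla f(x_t)|$ changes by $O(\gamma_t)$ at each step. Any late time at which it exceeds $2\delta$ therefore begins a stretch contributing at least $c\delta^3$ to the last series. This can happen only finitely often, so $\nabla f(x_t)\to0$. ∎

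*Proof of Corollary 1.* The second claim follows from Theorems 1 and 2 with $\bar p=1-C/k$.

For the first, boundedness of $u_t$ gives $|x_t|\le Ct^{1-p}\log(t+1)$. Take $r=(1+|x|)^{k/2-1}$. The condition $p>1-1/k$ is equivalent to

$$p-(1-p)(k/2-1)>1/2.$$

Hence (6) holds with $\eta_t=\gamma_t$ and $\alpha_t=t^{-a}$ for some $a>1/2$. The proof of Theorem 3(a) then applies unchanged. ∎
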